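\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{routine}{Routine}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\adj}{adj}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\vpsi}{\boldsymbol{\psi}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{Isolation of Link Failures in Randomly Perturbed Consensus Networks
from One Noisy Sensor: A Square-Root Law}
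\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how long one noisy sensor must observe a consensus network of single
integrators in order to locate failed links. The link weights and time
constants are known, lie in a polynomial range, and carry independent random
perturbations of at least inverse polynomial size. The sensor may inject a
bounded probe at its own node, and every node receives an unknown bounded
input. On every connected undirected graph with $N$ nodes, and wherever the
sensor is, any fixed set of at most $k$ failures is isolated with high
probability in observation time $N^{O(\sqrt{k})}$, apart from failures inside
pieces cut off from the sensor. The order $\sqrt{k}$ of the exponent is optimal
for $k\le N^{2-\Omega(1)}$: on some graphs it cannot be improved by any sensor
position, any adaptive probe, or any parameter values in $[1,2]$. The upper
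bound also holds for directed networks that remain strongly connected with
polynomial hitting times. Its proof rests on a lower bound, independent of the
topology, for the Jacobian of the sensor's frequency response with respect to
the link weights.
\end{abstract}

\section{Introduction}

The purpose of Fault Detection and Isolation (FDI) in a network is to learn
which links have failed while measuring few nodes. Rahimian and Preciado
\cite{RP,RP2} related the failure of a link to a jump in a derivative of each
sensor output, of an order fixed by the distance from the link to the sensor.
They used this relation to isolate single failures and to place sensors. Their
method needs only the graph, but it also needs exact high-order derivatives,
and it cannot separate links whose distances to all sensors agree. They name
statistical testing, heterogeneous agents and a limited number of sensors as
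open directions. Behind these lies a basic question: what can a fixed number
of noisy sensors learn about failures in a large network, and how quickly?

Much of the later work decides whether two topologies can be told apart from
exact data \cite{BT,FV}. Zhang et al.\ \cite{Zhang} characterize, for generic
weights, when a prescribed family of failures is isolable from given sensors.
Their conditions ensure that the outputs differ, but do not bound the
difference, which could be exponentially small in the size of the network.
Dhal et al.\ \cite{Dhal} treat detection from one noisy sensor as a hypothesis
test and give conditions for it to be asymptotically perfect. Sharf and Zelazo
\cite{SZ} separate topologies by adding random biases on the links and
monitoring the outputs of the agents. Probing and resistance measurements are
used for related tasks in \cite{CK,FB}. We know of no earlier bound, valid on
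all connected graphs, on the time that one noisy sensor needs for isolation.

The objective of this paper is to give such a bound for consensus networks and
to show that it is sharp. As in smoothed analysis \cite{ST}, the graph is
arbitrary, while the weights and time constants are slightly perturbed at
random and are known to the designer. Suppose that the links are bidirectional,
that the parameter range and the inverse size of the perturbation are
polynomial in the number $N$ of nodes, and that the sensor can probe its own
node. We show that any fixed member of a family of $K$ failure scenarios is
then identified with high probability in observation time
\[
N^{O(1)}\exp\bigl(O(\sqrt{\log K\,\log N})\bigr).
\]
This is polynomial for one failure, however remote, and it is $N^{O(\sqrt k)}$
for $k$ simultaneous failures. We prove a matching worst-case lower bound.

The square root comes from a count. At precision $N^{-m}$, the low-frequency
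response of the sensor node has about $m$ significant Taylor coefficients, each
with about $m\log N$ significant bits. Naming $k$ links takes about $k\log N$
bits, so this response cannot suffice unless $m^2$ is of order $k$ or more. Our
main work is to show that this much precision is enough on every graph.

Several tools have precedents. The rank of a multifrequency Jacobian is a
classical measure of testability for analog circuits \cite{SS}; we need a
quantitative bound on its determinant. That bound uses an elementary relative
of the Carbery--Wright inequality \cite{CW} and averaging over a rank-one
perturbation, as in Wegner's estimate \cite{Weg}. The lower bounds follow the
metric entropy approach of Mandache \cite{Man}.

Section~\ref{sec:pre} sets up the model. Section~\ref{sec:main} contains the
separation theorem and the isolation algorithm, and Section~\ref{sec:lower} the
lower bounds. Section~\ref{sec:ex} examines the assumptions through examples,
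and Section~\ref{sec:conc} concludes. Proofs are collected in the Appendix.

\section{Preliminaries and Problem Formulation}\label{sec:pre}

We write $[r]=\{1,\dots,r\}$, $\ve_v$ for the standard basis vector of node
$v$, and $\adj A$ for the adjugate of $A$. Unmarked norms are Euclidean or
spectral. The constants in $O$, $\Omega$ and $\Theta$ are absolute. For
instance, $a\ge M^{-O(r)}$ means $a\ge M^{-\beta r}$ for an absolute constant
$\beta$.

\subsection{Algebraic Graph Theory}

Let $\mathcal G=(\mathcal V,\mathcal E)$ have $N\ge2$ nodes. Each link has a
head and a tail, which are distinct. A \emph{unidirectional} link \emph{feeds}
its head from its tail. A \emph{bidirectional} link feeds each end from the
other, fails as a whole, and has an arbitrary orientation. At most one link
feeds a given node from another given node. For a link $e$ put
\[
\vb_e=\ve_{\mathrm{head}}-\ve_{\mathrm{tail}},\qquad
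\va_e=\begin{cases}\ve_{\mathrm{head}}&\text{if $e$ is unidirectional,}\\
\vb_e&\text{if $e$ is bidirectional.}\end{cases}
\]
Given weights $w_e$, a subgraph $\cH$ has the Laplacian
$L_\cH=\sum_{e\in\cH}w_e\va_e\vb_e^T$, indexed by its nodes. Its number of
links is $|\cH|$.

\subsection{Network Dynamic Model}

The sensor is at node $p$. After a set of links has failed, the
\emph{scenario} $\cH$ consists of the nodes that still have a path to $p$ and
the surviving links among them. Nothing else affects the sensor. Counting time
from any instant after the last failure, we have
\begin{equation}\label{eq:model}
C\dot\vx=-L_\cH\vx+\ve_pu(t)+\vxi(t),\qquad dy=x_p\,dt+dW.
\end{equation}
Here $C=\operatorname{diag}(c_v)$ holds the time constants of the agents, $u$
is the designer's probe, with $|u|\le1$, and $W$ is a standard Brownian motion.
The input $\vxi$ and the initial state are unknown. We call the $w_e$ and the
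$c_v$ the \emph{parameters}.

\subsection{Detection and Isolation Problem}

\begin{problem}[Isolation]
Given a family $\cF$ of $K\ge2$ scenarios and the parameter values, determine
the true scenario from $y$ on $[0,T]$.
\end{problem}

Detection is included by putting the faultless network in $\cF$. If the
surviving graph is strongly connected, the scenario determines all failed
links. If all links are bidirectional, it determines every failed link with an
end in the component of $p$. For at most $k$ link failures, $1\le k\le N^2$, we
have $K\le(3N^2/k)^k$. The upper bounds use the following assumptions.

\begin{itemize}
\item[(A1)] The parameters are independent random variables in $[1,\kappa]$
with densities at most $1/\delta$. The true scenario is fixed independently of
them.
\item[(A2)] Every $\cH\in\cF$ is strongly connected. Almost surely, all mean
hitting times of the Markov chain with generator $-C^{-1}L_\cH$ are at most
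$\tau$.
\end{itemize}

For example, (A1) holds if arbitrary nominal values in $[1,\kappa-\delta]$
receive independent uniform increments from $[0,\delta]$. \emph{For
bidirectional links (A2) is automatic, with $\tau=\kappa N^2$}: the commute
time of two nodes is $\sum_vc_v$ times their effective resistance \cite{AF}.
Throughout, fix $M\ge\max\{N,\kappa,\tau,1/\delta\}$ and put
\[
m=\Bigl\lceil\sqrt{\log K/\log M}\Bigr\rceil,\qquad
\cI=\Bigl[\frac1{2M},\frac1M\Bigr],\qquad \|f\|_\cI=\max_{s\in\cI}|f(s)|.
\]

\section{Failure Detection and Isolation}\label{sec:main}

We first show that the scenario is stably encoded in one transfer function, and
then estimate that function from the noisy output.

\subsection{Impact of Failures on the Sensor Response}

\begin{definition}[Signature]
The signature of $\cH$ is $Z_\cH(s)=\ve_p^T(sC+L_\cH)^{-1}\ve_p$.
\end{definition}

\begin{theorem}[Separation of Signatures]\label{thm:sep}
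There is an absolute constant $\beta_0$ with the following property. Assume
(A1) and (A2), let $\cH\in\cF$ and $\alpha\in(0,1)$, and put
$\varepsilon=\alpha^5M^{-\beta_0m}$. With probability at least $1-\alpha$,
\[
\|Z_\cH-Z_{\cH'}\|_\cI>\varepsilon\qquad
\text{for all }\cH'\in\cF\setminus\{\cH\}\text{ with }|\cH'|\le|\cH|.
\]
\end{theorem}

If a link lies in $\cH$ but not in $\cH'$, its weight moves $Z_\cH$ and leaves
$Z_{\cH'}$ fixed. The proof shows that any $t$ such links move $Z_\cH$ in
$\Omega(\sqrt t)$ quantitatively independent directions. These directions come
from the following configurations.

\begin{definition}[Frame]
A frame of order $r$ in $\cH$ consists of distinct nodes $v_i$ and links
$e_i,f_i$ of $\cH$, $i\in[r]$, such that $f_i$ feeds $v_i$ from a node outside
$\{v_1,\dots,v_r\}$ and one of the following holds.
\begin{itemize}
\item Type I: $e_i=f_i$ for all $i$.
\item Type II: the $e_i$ are unidirectional, with tails $v_i$ and a common head
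$v_0$.
\end{itemize}
\end{definition}

\begin{lemma}[Existence of Frames]\label{lem:frame}
Let $\cH$ be strongly connected. For $1\le r\le\lceil\sqrt t/6\rceil$, every
set of $t$ links of $\cH$ contains the links $e_1,\dots,e_r$ of a frame of
order $r$.
\end{lemma}

\begin{lemma}[Jacobian of a Frame]\label{lem:jac}
Assume (A1) and (A2). Fix a frame of order $r$ in $\cH\in\cF$ and
$\eta\in(0,1)$. There are $s_1,\dots,s_r\in\cI$, depending only on the
parameters other than $w_{e_1},\dots,w_{e_r}$, such that with probability at
least $1-\eta$,
\begin{equation}\label{eq:jac}
\Bigl|\det\bigl[\partial Z_\cH(s_i)/\partial w_{e_j}\bigr]_{i,j\in[r]}\Bigr|
\ge\eta^{4r}M^{-O(r^2)}.
\end{equation}
\end{lemma}

\begin{remark}
The exponent in \eqref{eq:jac} involves neither $N$ nor the distance from the
frame to the sensor. To obtain it, we give the frame large time constants and
negative weights, so that each $v_i$ resonates at its own frequency $s_i$. With
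denominators cleared, the Jacobian is then diagonally dominant. A polynomial
inequality carries the bound back to the physical parameters. The negative
weights occur only in the proof.
\end{remark}

\subsection{Algorithm for Fault Detection and Isolation}

Let $\varepsilon$ be as in Theorem~\ref{thm:sep}. Put
$\ell=4M\log(64M/\varepsilon)$ and
$B=\lceil(M/(\alpha\varepsilon))^{\beta_1}\rceil$, where $\beta_1$ is a large
absolute constant.

\begin{routine}[Isolation from One Sensor]\label{routine}\hfill
\begin{enumerate}
\item Draw independent uniform signs $\zeta_1,\dots,\zeta_B$. With
$t_i=1+(i-1)\ell$, apply $u=0$ on $[0,1)$ and $u=\zeta_i$ on $[t_i,t_i+\ell)$.
\item For $0\le t\le\ell$, form
$Y_i(t)=y(t_i+t)-y(t_i)-t\,[y(t_i)-y(t_i-1)]$, and let
\[
\widehat Z(s)=\frac{s^2}{B}\sum_{i=1}^B\zeta_i\int_0^\ell e^{-st}Y_i(t)\,dt .
\]
\item Among the $\cH'\in\cF$ with
$\|Z_{\cH'}-\widehat Z\|_\cI\le\varepsilon/2$, return one with the fewest
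links. If there is none, return any scenario.
\end{enumerate}
\end{routine}

\begin{theorem}[Isolation Time]\label{thm:time}
Assume (A1) and (A2). Let $\vx(0)$ and $\vxi$ be independent of the signs and
of $W$. Suppose that the entries of $\vx(0)$ differ by at most $M$ and that
$\|\vxi(t)\|_\infty\le M$ for all $t$. For every $\cH\in\cF$,
Routine~\ref{routine} returns $\cH$ with probability at least $1-2\alpha$, over
the parameters, signs and noise. Its observation time satisfies
\begin{equation}\label{eq:time}
T\le(M/\alpha)^{O(1)}\exp\bigl(O(\sqrt{\log K\,\log M})\bigr).
\end{equation}
In particular, $T\le\alpha^{-O(1)}M^{O(\sqrt k)}$ for at most $k$ link
failures.
\end{theorem}

Ambient noise of a suitable form can take the place of the probe.

\begin{corollary}[Passive Isolation]\label{cor:passive}
Assume (A1), with all links bidirectional. Let $u=0$, let $C^{-1/2}\vxi$ be
standard white noise independent of $W$, and let the decaying modes be in
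steady state. Then any fixed $\cH\in\cF$ can be identified with probability at
least $1-2\alpha$ in a time satisfying \eqref{eq:time}.
\end{corollary}

\begin{remark}\label{rem:forall}
These guarantees are for each fixed scenario. Replacing $\alpha$ by $\alpha/K$
in Theorem~\ref{thm:sep} makes one draw of the parameters work for all
scenarios at once, with $T\le(KM/\alpha)^{O(1)}$. For a single failure this is
still polynomial in $M$.
\end{remark}

\section{Limits on the Observation Time}\label{sec:lower}

For the lower bounds, the parameters are any known numbers in $[1,2]$, and
$\vx(0)=\mathbf 0$ and $\vxi=\mathbf 0$. We allow $q$ sensors with independent
unit noises, each with its own adaptive probe bounded by $1$. A procedure of
duration $T\ge2$ \emph{succeeds} if it is correct with probability at least
$1/2$ when the scenario is uniform on $\cF$.

\begin{lemma}[Counting Responses]\label{lem:count}
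Suppose that $\cF$ is split into $P$ cells. Suppose also that the $q\times q$
transfer matrices, from probes to sensors, of any two scenarios in a cell
differ in norm by at most $\varepsilon_0=1/(6\sqrt{qT})$ on the line
$\operatorname{Re}s=1/T$. If a procedure of duration $T$ succeeds, then
$K\le4P$.
\end{lemma}

Let $\mathcal G_{n,q}$ consist of a hub and $q+1$ arms. Each arm is a path of
length $2n$ from the hub whose last node belongs to a clique on $2n$ nodes.
Thus $N=1+(q+1)(4n-1)$.

\begin{theorem}[Lower Bounds]\label{thm:lower}
In the setting of this section, let all links be bidirectional.
\begin{enumerate}
\item[(i)] On every graph with $N\ge3$ nodes, success with one sensor requires
\[
\log(T\log N)=\Omega\bigl(\sqrt{\log K/\log N}\bigr).
\]
\item[(ii)] Let $n\ge256$. For any $q$ sensors in $\mathcal G_{n,q}$, there is
a set $\mathcal E_0$ of $n(n-1)$ links whose removal leaves the graph connected
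and which has the following property. For any family of $K$ failure sets
contained in $\mathcal E_0$, success requires
\[
\log(NT)=\Omega\bigl(\sqrt{\log K\,\log n}\bigr).
\]
\end{enumerate}
\end{theorem}

Now take the parameters independent and uniform on $[1,2]$, and let $\vx(0)$
and $\vxi$ be unknown with entries bounded by $1$. Let $T^*(N,k)$ be the
infimum of the durations $T\ge2$ with the following property. On every
connected graph with at most $N$ nodes and bidirectional links, and for every
sensor node, some procedure identifies each fixed scenario of at most $k$
failures with probability at least $2/3$.

\begin{corollary}[Square-Root Law]\label{cor:law}
For $N\ge2047$ and $1\le k\le N^2$,
\[
\log\bigl(NT^*(N,k)\bigr)=\Theta\Bigl(\sqrt{k\,\log(3N^2/k)\,\log N}\Bigr).
\]
In particular, $NT^*(N,k)=N^{\Theta(\sqrt k)}$ for $k\le N^{2-\Omega(1)}$.
\end{corollary}

\begin{remark}
The square root is not confined to special graphs. A connected graph with at
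least $2N$ bidirectional links has more than $N$ links outside a spanning tree.
For $k\le\sqrt N$ this gives $K\ge N^{k/2}$, so by (i) one sensor needs
$T\ge e^{\Omega(\sqrt k)}/\log N$. In the worst case, many sensors do not help
either. Taking $q=4n$ and $k\le n$ in (ii) shows that about $\sqrt N$ sensors,
however placed, still need $NT\ge N^{\Omega(\sqrt k)}$.
\end{remark}

\section{Examples and Discussions}\label{sec:ex}

\begin{example}[Bidirectional Stars]
The links of two leaves without sensors have equal distances to every sensor.
A table of distances therefore needs at least $N-2$ sensors to isolate one
failure. With $p$ at the hub,
\[
\frac1{Z_\cH(s)}=c_ps+\sum_{v}\frac{w_vc_vs}{w_v+c_vs},
\]
where $v$ runs over the attached leaves and $w_v$ is the weight of the link of
$v$. If all parameters are equal, the signature reveals only the number of
failures, so the perturbation in (A1) cannot be dropped. With $\kappa=2$ and
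$\delta=1/N$, the hub alone isolates $k$ failures in time $N^{O(\sqrt k)}$.
\end{example}

\begin{example}[Directed Stars]
In the star of \cite{RP}, all links point to the hub $p$, so (A2) fails. Here
$Z_\cH(s)=1/(c_ps+\omega)$, where $\omega$ is the total surviving weight. In the
setting of Section~\ref{sec:lower}, $\omega\in[0,2N]$ and
$|Z_\cH-Z_{\cH'}|\le T^2|\omega-\omega'|$ on $\operatorname{Re}s=1/T$.
Lemma~\ref{lem:count} gives $K\le(NT)^{O(1)}$. Hence $k\le\sqrt N$ failures
require $NT\ge N^{\Omega(k)}$, and (A2) cannot be dropped either.
\end{example}

The results concern observation time. Step~3 of Routine~\ref{routine} searches
all of $\cF$, and the absolute constants from our proofs are large. Unlike the
method of \cite{RP}, the routine needs accurate parameter values and is stated
for first-order agents. The lower bounds do not cover the passive model of
Corollary~\ref{cor:passive}.

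\section{Conclusions}\label{sec:conc}

In an undirected consensus network with known, randomly perturbed parameters of
polynomial scale, one noisy probing sensor at any node isolates a link failure
in polynomial time. It identifies a fixed scenario of $k$ failures in time
$N^{O(\sqrt k)}$, and Corollary~\ref{cor:law} gives the sharp worst-case order
of the exponent for all $k$. We do not know whether the same order holds when
the failures are chosen after seeing the parameters, or when only the link
weights are perturbed. A faster search over the scenarios is also open.

\appendices
\section{Proofs for the Main Results}

\subsection{A Polynomial Inequality}

\begin{lemma}[Transfer from One Point]\label{lem:poly}
Let $f$ be a real polynomial of degree at most $d\ge1$ in each of $n$
variables, and let $R\ge1$. Let $\vz$ have independent coordinates in $[-R,R]$
with densities at most $R$. For every $\vz^*\in[-R,R]^n$ and $\eta\in(0,1)$,
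\[
\PP\bigl(|f(\vz)|<\eta^{2d}(6R)^{-3dn}|f(\vz^*)|\bigr)\le\eta .
\]
\end{lemma}

\begin{proof}
Assume $f\ne0$, and let $|f|_{\max}$ be the largest modulus of a coefficient.
We claim that
\begin{equation}\label{eq:moment}
\EE|f(\vz)|^{-1/(2d)}\le(6R)^n|f|_{\max}^{-1/(2d)}.
\end{equation}
For $n=1$, let $\lambda_i$ be the roots of $f$ and put
$\rho_i=|z-\lambda_i|/\max(1,|\lambda_i|)$. Vieta's formulas give
$|f(z)|\ge2^{-d}|f|_{\max}\prod_i\rho_i$. If $|\lambda_i|\ge2R$, then
$\rho_i\ge1/2$. Otherwise $\rho_i\ge|z-\operatorname{Re}\lambda_i|/(2R)$, and
the density bound gives
$\EE|z-\operatorname{Re}\lambda_i|^{-1/2}\le2\sqrt{2R}$. In both cases
$\EE\rho_i^{-1/2}\le4R$, and H\"older's inequality proves \eqref{eq:moment}.

For $n>1$, write $f=\sum_jf_jz_n^j$ and choose $j$ with
$|f_j|_{\max}=|f|_{\max}$. The expectation over $z_n$ is at most
$6R\,|f_j(z_1,\dots,z_{n-1})|^{-1/(2d)}$, so \eqref{eq:moment} follows by
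induction. To finish, use Markov's inequality and
$|f(\vz^*)|\le(2R)^{dn}|f|_{\max}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:frame}: Existence of Frames}

Let $\mathcal W$ be the set of nodes fed by the given links. If
$|\mathcal W|\ge\sqrt t/2$, choose for each node of $\mathcal W$ one of the
given links that feeds it. This case will give Type I.

Otherwise, some node $v_0$ is the head of more than $2\sqrt t$ of the given
links. Their tails are distinct. Fewer than $\sqrt t/2$ of these links are
bidirectional, because the tail of such a link lies in $\mathcal W$. Replace
$\mathcal W$ by the set of tails of the unidirectional ones. For each node of
the new $\mathcal W$, choose a link of $\cH$ that feeds it; one exists by
strong connectivity. This case will give Type II.

In either case $|\mathcal W|\ge\sqrt t/2$, and the chosen links induce on
$\mathcal W$ a graph with at most $|\mathcal W|$ edges. By Tur\'an's theorem it
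has an independent set of size at least $|\mathcal W|/3\ge\sqrt t/6$. Take
$v_1,\dots,v_r$ from this set, and let $f_i$ be the link chosen for $v_i$.
\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:jac}: Jacobian of a Frame}

Orient each $f_i$ so that its head is $v_i$. Let $\cB$ be the set of ends of
the links $e_i,f_i$. The weights of these links and the $c_v$, $v\in\cB$, form
a vector $\vz$ of $n\le5r$ \emph{local variables}. Condition on all other
parameters. By (A2), almost surely there is a point $\vz^0\in[1,\kappa]^n$ at
which the hitting time bound holds.

Write $A(s,\vz)=sC+L_\cH$, $D=\det A$ and $D_0(s)=D(s,\vz^0)$. For a link $e$
of the frame and $s\in\cI$, define
\[
U_e(s,\vz)=\frac{\vb_e^T(\adj A)\,\ve_p}{D_0(s)},\qquad
V_e(s,\vz)=\frac{\ve_p^T(\adj A)\,\va_e}{D_0(s)}.
\]
Each variable enters $A$ through a rank-one term, so $D$, $U_e$ and $V_e$ are
affine in each variable. With $\Gamma=A^{-1}$ we have
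\begin{equation}\label{eq:adj}
\adj(A+\va\vb^T)=\det A\,
\bigl[(1+\vb^T\Gamma\va)\Gamma-\Gamma\va\vb^T\Gamma\bigr].
\end{equation}
It follows that \emph{$U_e$ and $V_e$ do not depend on $w_e$}. Put
$G_j=V_{e_j}U_{e_j}$ in Type I and $G_j=U_{e_j}$ in Type II. Then
\begin{equation}\label{eq:deriv}
\frac{\partial Z_\cH}{\partial w_{e_j}}=-G_j\times
\begin{cases}(D_0/D)^2&\text{in Type I,}\\
\Gamma_{pv_0}D_0/D&\text{in Type II.}\end{cases}
\end{equation}

\emph{Step 1: for every $s\in\cI$, each of $|U_e(s,\cdot)|$ and
$|V_e(s,\cdot)|$ is at least $M^{-O(1)}$ somewhere in $[1,\kappa+1]^n$.}

Take any $\vz\in[1,\kappa]^n$ at which the hitting time bound holds. The number
$c_v\Gamma_{v'v}$ is the expected time, discounted at rate $s$, that the chain
started at $v'$ spends at $v$. Let $T_v$ be the hitting time of $v$. The strong
Markov property, Jensen's inequality and $\Gamma_{vv}\ge1/A_{vv}\ge M^{-2}$
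give
\begin{equation}\label{eq:green}
\Gamma_{v'v}=\EE_{v'}[e^{-sT_v}]\,\Gamma_{vv}\ge\frac1{3M^2}
\qquad\text{for all }v,v'.
\end{equation}

Now take $\vz=\vz^0$, and let $e$ have head $v$ and tail $v'$. Let $\Gamma_2$
be the block of $\Gamma$ on $(v,v')$, and put
\[
(d_1,d_2)^T=(\adj\Gamma_2)(\Gamma_{vp},\Gamma_{v'p})^T.
\]
By \eqref{eq:adj}, raising $c_{v'}$ by one changes $U_e$ by $sd_1$. Raising
$c_v$ by one instead changes it by $-sd_2$.

The matrix $\Gamma_2^{-1}$ is a Schur complement of $A$. It therefore has
nonpositive off-diagonal entries, nonnegative row sums, and diagonal entries at
most $M^2$. Hence $\|\Gamma_2^{-1}\|\le2M^2$. A $2\times2$ matrix and its
adjugate have the same singular values, so \eqref{eq:green} gives
$\max(|d_1|,|d_2|)\ge1/(6M^4)$. Thus $|U_e|\ge s/(12M^4)$ at $\vz^0$ or at one
of the two modified points.

If $e$ is bidirectional, the same argument with $\Gamma^T$ handles $V_e$. If
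$e$ is unidirectional, then $V_e(s,\vz^0)=\Gamma_{pv}$ and \eqref{eq:green}
applies.

\emph{Step 2: auxiliary parameters with $r$ localized resonances.}

Let $g=1/(8M^2)$ and $\sigma_i=1/(2M)+(4i-2)g$. Since $r\le M$, we have
$[\sigma_i-2g,\sigma_i+2g]\subseteq\cI$. Let $Q=M^\beta$, where $\beta$ is an
absolute constant large enough for the estimates of this step. Give the local
variables the following independent uniform \emph{auxiliary} laws:
\begin{gather*}
c_{v_i}\in[Q,Q+1],\qquad
c_v\in[Q^2,Q^2+1]\quad\text{for the other }v\in\cB,\\
w_{f_i}=-Q\theta_i,\qquad\theta_i\in[\sigma_i-g/2,\sigma_i+g/2].
\end{gather*}
In Type II, also let $w_{e_i}$ be uniform on $[1,2]$. In this step,
$a\approx b$ means $|a-b|\le M^{O(1)}/Q$, and the implied constants do not
depend on $\beta$.

Fix any auxiliary values, an index $i$, and a complex $s$ with
$|s-\sigma_i|\le2g$. Let $A_i(s)$ be $A$ with $w_{f_i}$ set to zero. Put
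$\tilde\theta_j=\theta_j$ for $j\ne i$ and $\tilde\theta_i=0$. Then
$|s-\tilde\theta_j|\ge g$ for all $j$. Suppose that
\[
A_i(s)\vpsi=\lambda Q\va_{f_j},\qquad\lambda\in\{0,1\},
\]
and put $\mu=\|\vpsi\|_\infty$. There are three kinds of rows.
\begin{itemize}
\item If $v\notin\cB$, the row reads
$(sc_v+\sum w)\psi_v=\sum w\psi_{v'}$, with sums over the links that feed $v$.
Their weights are positive and $\operatorname{Re}s>0$. So $|\psi_v|<\mu$ unless
$\mu=0$, and the maximum is attained in $\cB$.
\item If $v\in\cB\setminus\{v_1,\dots,v_r\}$, then $c_v\ge Q^2$ and all weights
have modulus at most $Q$. So $|\psi_v|\le4M^2(\mu+\lambda)/Q$.
\item At $v_l$, the only link that can have a large weight is $f_l$, and its
other end is a node of the second kind. Dividing the row by $Q$ gives
\[
\bigl|(s-\tilde\theta_l)\psi_{v_l}-\lambda\mathbf 1_{\{l=j\}}\bigr|
\le M^{O(1)}(\mu+\lambda)/Q .
\]
\end{itemize}
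Together these give $\mu\le\lambda/g+(\mu+\lambda)/2$. With $\lambda=0$, we see
that $A_i(s)$ is invertible. With $\lambda=1$, we get $\mu\le M^{O(1)}$. Hence
the vectors $\vpsi^{(j)}=QA_i(s)^{-1}\va_{f_j}$ satisfy
\begin{equation}\label{eq:local}
\psi^{(j)}_v\approx0\quad\text{for }v\in\cB\setminus\{v_j\},\qquad
\psi^{(i)}_{v_i}\approx1/s .
\end{equation}

Define $\varphi_i(s)=1/(\vb_{f_i}^T\vpsi^{(i)}(s))$. It is analytic on the disc
$|s-\sigma_i|\le2g$, real for real $s$, and independent of $\theta_i$. By
\eqref{eq:local}, $\varphi_i(s)\approx s$. Cauchy's estimate gives
$1/2\le\varphi_i'\le2$ on $\mathcal J_i=[\sigma_i-g,\sigma_i+g]$. Moreover,
$\varphi_i(\mathcal J_i)$ contains the range of $\theta_i$. So there is a
unique $s_i\in\mathcal J_i$ with $\varphi_i(s_i)=\theta_i$.

At $s=s_i$, the matrix $A=A_i-Q\theta_i\va_{f_i}\vb_{f_i}^T$ has the nonzero
right null vector $\vpsi^{(i)}$ and the nonzero left null vector
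$\boldsymbol\chi^T=Q\vb_{f_i}^TA_i^{-1}$. Thus $\adj A$ is a scalar multiple,
possibly zero, of $\vpsi^{(i)}\boldsymbol\chi^T$. For $j\ne i$, the link $e_j$
does not touch $v_i$, and $f_i$ does not touch $v_j$. So \eqref{eq:local} gives
\[
\vb_{e_j}^T\vpsi^{(i)}\approx0,\qquad
\boldsymbol\chi^T\va_{f_j}=\vb_{f_i}^T\vpsi^{(j)}\approx0\qquad(j\ne i).
\]
On the other hand, $|\vb_{e_i}^T\vpsi^{(i)}|\approx1/s_i$ and
$\boldsymbol\chi^T\va_{f_i}=\vb_{f_i}^T\vpsi^{(i)}\approx1/s_i$. Therefore, at
$s_i$ and for $j\ne i$,
\begin{equation}\label{eq:dom}
|U_{e_j}|\le\frac{|U_{e_i}|}{2r},\qquad|V_{f_j}|\le|V_{f_i}|,\qquad
|U_{e_i}|\ge\frac{|U_{f_i}|}2 .
\end{equation}
In both types, the off-diagonal moduli in each row of $[G_j(s_i)]$ sum to at
most half the diagonal modulus. Hence
\begin{equation}\label{eq:det}
\bigl|\det[G_j(s_i)]\bigr|\ge2^{-r}\prod_{i=1}^r|G_i(s_i)|.
\end{equation}
From now on $\beta$ is fixed, and $R=2Q^2=M^{O(1)}$.

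\emph{Step 3: the sensor sees all the resonances.}

Fix $s\in\mathcal J_i$. Apply Lemma~\ref{lem:poly} under the auxiliary law,
with $d=1$, probability $1/(16r)$, and the points from Step 1. Except with
probability $1/(8r)$,
\begin{equation}\label{eq:visible}
\min\bigl\{|U_{f_i}(s,\vz)|,|V_{f_i}(s,\vz)|\bigr\}\ge M^{-O(r)},
\end{equation}
with a threshold that does not depend on $s$.

The left side of \eqref{eq:visible} does not involve $\theta_i$. Given the
other local variables, $s_i=\varphi_i^{-1}(\theta_i)$ has density at most $2/g$
on $\mathcal J_i$. By Fubini's theorem, \eqref{eq:visible} fails at $s=s_i$
with probability at most
\[
\frac2g\cdot2g\cdot\frac1{8r}=\frac1{2r}.
\]
So there is an auxiliary point $\vz^*$ at which it holds at $s_i$ for every
$i$. Fix the frequencies $s_i$ that belong to $\vz^*$, and consider the
polynomial $\Pi(\vz)=\det[G_j(s_i,\vz)]$. By
\eqref{eq:dom}--\eqref{eq:visible}, $|\Pi(\vz^*)|\ge M^{-O(r^2)}$. By
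continuity, this bound survives, up to a factor of two, if the $s_i$ are
replaced by nearby rationals.

\emph{Step 4: return to the physical parameters.}

The polynomial $\Pi$ has degree at most $2r$ in each of at most $5r$ variables.
Under the law (A1), Lemma~\ref{lem:poly} gives
$|\Pi(\vz)|\ge\eta^{4r}M^{-O(r^2)}$ with probability at least $1-\eta$.

By the matrix-tree theorem for forests \cite{Cha}, $D(s,\cdot)$ has nonnegative
coefficients. It is affine in each variable, so $0<D\le\kappa^{5r}D_0$ on
$[1,\kappa]^n$. Also, \eqref{eq:green} holds almost surely. Thus the factor
multiplying $-G_j$ in \eqref{eq:deriv} is at least $M^{-O(r)}$, and it is
common to a whole row. This proves \eqref{eq:jac}.

To make the choice of frequencies measurable in the conditioned parameters,
take the first rational tuple, in a fixed enumeration, for which the
conditional probability bound holds. \hfill$\blacksquare$

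\subsection{Proof of Theorem~\ref{thm:sep}: Separation of Signatures}

There are at most $(N+1)N^{2r}\le M^{4r}$ frames of order $r$ in $\cH$. Apply
Lemma~\ref{lem:jac} to each, with $\eta=\alpha M^{-6r}$. Call a frame
\emph{regular} if \eqref{eq:jac} holds, and write
$J_r=\alpha^{4r}M^{-O(r^2)}$ for its right side. All frames are regular except
with probability at most $\sum_{r\ge1}\alpha M^{-2r}\le\alpha/3$.

Let $\cH'\ne\cH$ satisfy $|\cH'|\le|\cH|$, and let $t$ be the number of links
of $\cH$ missing from $\cH'$. A scenario is determined by its links. Hence
$t\ge1$, and the symmetric difference has at most $2t$ links. Assign to $\cH'$
the order $r=\min\{m,\lceil\sqrt t/6\rceil\}$. By Lemma~\ref{lem:frame}, we can
also assign to it a frame of order $r$ in $\cH$ whose links $e_i$ are missing
from $\cH'$.

At most $M^{144r^2}$ scenarios receive order $r$. Indeed, if $r<m$, the
symmetric difference has at most $72r^2$ links, and $|\mathcal E|+1\le M^2$. If
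$r=m$, then $K\le M^{r^2}$.

Fix $\cH'$ and condition on all parameters except
$\mathbf w=(w_{e_1},\dots,w_{e_r})$. This fixes $Z_{\cH'}$ and the $s_i$.
Consider $\Phi(\mathbf w)=(Z_\cH(s_i))_{i\in[r]}$ on $[1,\kappa]^r$. After
multiplication by the positive denominators, $\Phi(\mathbf w)=\mathbf h$ is a
system of $r$ polynomial equations of degree at most $r$. Solutions with a
nonzero Jacobian are isolated in $\mathbb C^r$, so by B\'ezout's theorem there
are at most $r^r$ of them. By the area formula, the set of $\mathbf w$ for
which the frame is regular and
$\max_i|Z_\cH(s_i)-Z_{\cH'}(s_i)|\le\varepsilon$ has volume at most
$r^r(2\varepsilon)^r/J_r$. Its probability is at most $\delta^{-r}$ times this
volume.

Summing over $\cH'$ gives at most
\[
\sum_{r=1}^mM^{144r^2}\frac{(2r\varepsilon/\delta)^r}{J_r}
\le\sum_{r=1}^m\bigl(\varepsilon\alpha^{-4}M^{O(m)}\bigr)^r
\le\sum_{r\ge1}(\alpha/4)^r\le\frac\alpha3,
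\]
provided that $\beta_0$ is large enough. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:time}: Isolation Time}

Fix parameters that satisfy the hitting time bound. We first show that
\begin{equation}\label{eq:slope}
|\dot x_p(t)|\le M^{O(1)}\quad
\text{for almost all $t$ and every probe with $|u|\le1$.}
\end{equation}
This is clear if $\cH$ is a single node. Otherwise, let $q_{vv'}$ be the rates
of the chain in (A2), and let $\pi$ be its stationary law. Nonzero rates are at
least $1/M$, and the total rate $q_v$ out of $v$ is at most $M^2$. The mean
return time to $v$ equals $1/(q_v\pi_v)$ and is at most $1/q_v+\tau$. Hence
$\pi_v\ge1/(1+M^3)$.

Put $\bar x=\sum_v\pi_vx_v$ and $E=\sum_v\pi_v(x_v-\bar x)^2$. Stationarity of
$\pi$ and connectivity give
\[
\dot E\le-\sum_{v\ne v'}\pi_vq_{vv'}(x_v-x_{v'})^2+4M\sqrt E
\le-M^{-O(1)}E+4M\sqrt E .
\]
Since $E(0)\le M^2$, we have $E\le M^{O(1)}$ at all times. So all differences
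$x_v-x_{v'}$ are at most $M^{O(1)}$, which gives \eqref{eq:slope}.

The impulse response from $u$ to $x_p$ is a return probability divided by
$c_p$, so it lies in $[0,1]$. Let $S$ be the step response and
$S_2(t)=\int_0^tS\le t^2/2$. Then
$Z_\cH(s)=s^2\int_0^\infty e^{-st}S_2(t)\,dt$. For $s\in\cI$, the contribution
of $t>\ell$ is at most $8s^{-1}e^{-s\ell/2}\le\varepsilon/4$.

By linearity, $Y_i(t)=\zeta_iS_2(t)+R_i(t)$, where $R_i$ is the value that
$Y_i$ would take if the probe were switched off at $t_i$. Adding a constant to
$x_p$ does not change $R_i$, and the noise in $R_i(t)$ has variance $t+t^2$.
Thus \eqref{eq:slope} gives $\EE R_i(t)^2\le M^{O(1)}\ell^4$. For $i<j$, the
sign $\zeta_j$ is independent of $(\zeta_i,R_i,R_j)$, so the variables
$\zeta_iR_i(t)$ are orthogonal. Therefore
\[
\EE\int_0^\ell\Bigl|\frac1B\sum_{i=1}^B\zeta_iY_i(t)-S_2(t)\Bigr|\,dt
\le\frac{M^{O(1)}\ell^3}{\sqrt B}\le\frac{\alpha\varepsilon}4
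\]
for large $\beta_1$. By Markov's inequality,
$\|\widehat Z-Z_\cH\|_\cI\le\varepsilon/2$ with probability at least
$1-\alpha$.

On this event $\cH$ passes the test in Step~3 of the routine, and any other
$\cH'$ that passes has $\|Z_\cH-Z_{\cH'}\|_\cI\le\varepsilon$. On the event of
Theorem~\ref{thm:sep}, such an $\cH'$ has more links than $\cH$. So the routine
returns $\cH$. Finally, $T=1+B\ell\le(M^m/\alpha)^{O(1)}$, which is
\eqref{eq:time}. \hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:passive}: Passive Isolation}

For bidirectional links, diagonalizing $C^{-1/2}L_\cH C^{-1/2}$ gives
\begin{equation}\label{eq:modes}
Z_\cH(s)=\frac{\mu_0}s+\sum_{j\ge1}\frac{\mu_j}{s+\lambda_j},\qquad
\mu_j\ge0,\quad\sum_{j\ge0}\mu_j=\frac1{c_p},\quad\mu_0=\frac1{\sum_vc_v}.
\end{equation}
Here $1/(\kappa N^2)\le\lambda_j\le\kappa N$. The upper bound follows by
comparison with the complete graph. For the lower bound, let $\sum_vc_vx_v=0$
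and $d=\max_vx_v-\min_vx_v$. Then $\vx^TL_\cH\vx\ge d^2/N$ and
$\vx^TC\vx\le\kappa Nd^2$.

Under the stated noise, $x_p=\sum_j\sqrt{\mu_j}X_j$. Here $X_0$ is a Brownian
motion, the other $X_j$ are stationary Ornstein--Uhlenbeck processes with rates
$\lambda_j$ and unit noise, and their increments are independent of one
another. Hence
\[
\EE\bigl(x_p(t'+t)-x_p(t')\bigr)^2
=\mu_0t+\sum_{j\ge1}\mu_j\frac{1-e^{-\lambda_jt}}{\lambda_j}=S(t).
\]
Let $0<\rho\le1$ and $t_i=i(\ell+3)$. For $0\le t\le\ell$, put
\[
\Delta_i(t)=\rho^{-1}\bigl[y(t_i+t+\rho)-y(t_i+t)-y(t_i)+y(t_i-\rho)\bigr].
\]
Since $S$ is $1$-Lipschitz and $S(0)=0$, we have
$\EE\Delta_i(t)^2=2/\rho+S(t)+O(\rho)$.

For $i\ne j$, only the decaying modes contribute to the covariance of
$\Delta_i(t)$ and $\Delta_j(t)$. Its modulus is therefore at most
$2M^3\exp(-|i-j|/M^3)$. These variables are centered and jointly Gaussian, so
the covariance of their squares is twice the square of their covariance. Thus
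$\widehat S(t)=B^{-1}\sum_i\Delta_i(t)^2-2/\rho$ has bias $O(\rho)$ and
variance at most $(M\ell/\rho)^{O(1)}/B$.

Take $\rho$ to be a small absolute multiple of $\varepsilon$, and put
$\widehat Z(s)=s\int_0^\ell e^{-st}\widehat S(t)\,dt$. The omitted tail is again
at most $\varepsilon/4$. For large $\beta_1$, Markov's inequality gives
$\|\widehat Z-Z_\cH\|_\cI\le\varepsilon/2$ with probability at least
$1-\alpha$. Step~3 of the routine then succeeds as before.
\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:count}: Counting Responses}

Take two scenarios in a cell, and let $h$ be the difference of their impulse
responses. By Girsanov's theorem, the Kullback--Leibler divergence between the
two laws of the experiment is $\frac12\EE\int_0^T\|h*\mathbf u\|^2dt$. Extend
the probe by zero after $T$, multiply by $e^{-t/T}$, and apply Plancherel's
identity. The divergence is at most $\frac12e^2\varepsilon_0^2qT=e^2/72$. By
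Pinsker's inequality, the total variation distance is at most $e/12<1/4$.

Compare each scenario with one representative of its cell. The probabilities of
a correct answer, summed over the cell, are at most $1$ plus a quarter of its
size. Summing over the cells gives $K/2\le P+K/4$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:lower}: Lower Bounds}

Throughout, $\operatorname{Re}s=1/T$.

(i) In \eqref{eq:modes}, cover the possible $\lambda_j$ by $O(\log N)$ disjoint
intervals $[2\lambda/3,4\lambda/3)$. Within one of them,
\[
\frac1{s+\lambda_j}=\sum_{i\ge0}\Bigl(1-\frac{\lambda_j}\lambda\Bigr)^i
\frac{\lambda^i}{(s+\lambda)^{i+1}}.
\]
The first factor has modulus at most $3^{-i}$, and the second at most $T$. Keep
$O(\log T)$ terms. Then $Z_\cH$ is within $\varepsilon_0/4$ of a combination of
$O(\log N\log T)$ fixed functions, each bounded by $T$. The coefficients are
$\mu_0$ and the moments $\sum_j\mu_j(1-\lambda_j/\lambda)^i$ of each interval,
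and they lie in $[-1,1]$. Rounding them to accuracy $(T\log N)^{-O(1)}$ defines
cells as in Lemma~\ref{lem:count}. Hence $\log K=O(\log N\,\log^2(T\log N))$.

(ii) Some arm contains no sensor, the hub not being part of any arm. Denote its
path by $v_0,\dots,v_{2n}$, where $v_0$ is the hub. Split its clique into two
halves of size $n$, and let $\mathcal E_0$ be the set of links inside the
halves. Write $A=sC+L_\cH$. Its Hermitian part is at least $1/T$ times the
identity. So $A$ and all its principal submatrices have inverses of norm at
most $T$. Let $\Delta(s)$ be the difference of the transfer matrices of two
scenarios, and mark the second by a prime.

\emph{High frequencies, $|s|>\sqrt n$.} Let $\vpsi=A^{-1}\mathbf f$, where
$\mathbf f$ is a unit vector supported on the sensors. For $0<j<2n$, the row of
$v_j$ gives
\[
|\psi_{v_j}|\le\frac4{\sqrt n}\max\{|\psi_{v_{j-1}}|,|\psi_{v_{j+1}}|\}.
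\]
Iterating $n$ times gives $|\psi_{v_n}|\le Tn^{-n/4}$, since $n\ge256$. The
nodes beyond $v_n$ are driven only through $v_n$, so $\vpsi$ has norm at most
$2T^2n^{-n/4}$ on the clique. The matrix $A'-A$ is supported on the clique and
has norm at most $4n$. The resolvent identity yields
\[
\|\Delta(s)\|\le8nT^3n^{-n/4}.
\]
If the right side exceeds $\varepsilon_0$, then $\log(NT)=\Omega(n\log n)$.
This proves the claim, because $\log K\le n^2$. So assume that it is at most
$\varepsilon_0$.

\emph{Low frequencies, $|s|\le\sqrt n$.} Let $F(s)$ be the signature at
$v_{2n}$ of the damaged clique taken alone. It has the form \eqref{eq:modes},
with the same $\mu_0$ in all scenarios. The complete bipartite graph between
the halves always survives, and its unweighted Laplacian has spectral gap $n$.
Hence $n/2\le\lambda_j\le4n$, and
\begin{equation}\label{eq:taylor}
F(s)=\frac{\mu_0}s+\sum_{i\ge0}F_i\Bigl(\frac{-s}{\sqrt n}\Bigr)^i,\qquad
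F_i=\sum_{j\ge1}\frac{\mu_jn^{i/2}}{\lambda_j^{i+1}}\in[0,n^{-i/4}].
\end{equation}
Also, $|F|\ge\operatorname{Re}F\ge1/(50n^2T)$.

Eliminate the clique nodes other than $v_{2n}$. The resulting Schur complement
is $\ve_{v_{2n}}\ve_{v_{2n}}^T/F(s)$ plus a matrix that does not depend on the
scenario. Its inverse is a block of $A^{-1}$. Therefore
\[
\|\Delta(s)\|\le T^2\,|1/F-1/F'|\le(NT)^{O(1)}|F-F'|.
\]
By \eqref{eq:taylor}, we obtain $\|\Delta(s)\|\le\varepsilon_0$ whenever the
first $O(\log(NT)/\log n)$ coefficients of the two scenarios agree to accuracy
$(NT)^{-O(1)}$. Lemma~\ref{lem:count} now gives
$\log K=O(\log^2(NT)/\log n)$. \hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:law}: Square-Root Law}

For the upper bound, apply Theorem~\ref{thm:time} with $M=2N^2$, $\alpha=1/6$
and $\log K\le k\log(3N^2/k)$. The last expression is at least $\log N$, so the
polynomial factor is absorbed.

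For the lower bound, take $\mathcal G_{n,1}$ with $n=\lfloor(N+1)/8\rfloor$,
and all subsets of $\mathcal E_0$ with at most $k$ elements. Since
$|\mathcal E_0|=\Omega(N^2)$, we have $\log K=\Omega(k\log(3N^2/k))$. A
procedure that is correct with probability $2/3$ for each scenario, on average
over the parameters, succeeds for at least one choice of parameter values.
Theorem~\ref{thm:lower}(ii) applies to that choice. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{RP} M.~A. Rahimian and V.~M. Preciado, ``Detection and isolation of
failures in directed networks of LTI systems,'' arXiv:1408.3164, 2014.

\bibitem{RP2} M.~A. Rahimian and V.~M. Preciado, ``Failure detection and
isolation in integrator networks,'' arXiv:1409.5401, 2014.

\bibitem{BT} G.~Battistelli and P.~Tesi, ``Detecting topology variations in
networks of linear dynamical systems,'' \emph{IEEE Trans. Control Netw. Syst.},
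vol.~5, 2018.

\bibitem{FV} G.~Fattore and M.~E. Valcher, ``On the discernibility of topology
changes in networked LTI systems,'' arXiv:2610.33304, 2026.

\bibitem{Zhang} Y.~Zhang, Y.~Xia, J.~Zhang, and J.~Shang, ``Generic
detectability and isolability of topology failures in networked linear
systems,'' arXiv:2005.04687, 2020.

\bibitem{Dhal} R.~Dhal, J.~Abad Torres, and S.~Roy, ``Detecting link failures
in complex network processes using remote monitoring,'' in \emph{Proc. American
Control Conference}, 2015.

\bibitem{SZ} M.~Sharf and D.~Zelazo, ``Monitoring link faults in nonlinear
diffusively-coupled networks,'' arXiv:1908.03588, 2019.

\bibitem{CK} G.~Cavraro and V.~Kekatos, ``Inverter probing for power
distribution network topology processing,'' arXiv:1802.06027, 2018.

\bibitem{FB} B.~Fiedorowicz and A.~Basu, ``Identifying faulty edges in
resistive electrical networks,'' arXiv:2512.23527, 2025.

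\bibitem{ST} D.~A. Spielman and S.-H. Teng, ``Smoothed analysis of algorithms:
Why the simplex algorithm usually takes polynomial time,'' \emph{J. ACM},
vol.~51, 2004.

\bibitem{SS} N.~Sen and R.~Saeks, ``Fault diagnosis for linear systems via
multifrequency measurements,'' \emph{IEEE Trans. Circuits Syst.}, vol.~26,
1979.

\bibitem{CW} A.~Carbery and J.~Wright, ``Distributional and $L^q$ norm
inequalities for polynomials over convex bodies in $\mathbb R^n$,'' \emph{Math.
Res. Lett.}, vol.~8, 2001.

\bibitem{Weg} F.~Wegner, ``Bounds on the density of states in disordered
systems,'' \emph{Z. Phys. B}, vol.~44, 1981.

\bibitem{Man} N.~Mandache, ``Exponential instability in an inverse problem for
the Schr\"odinger equation,'' \emph{Inverse Problems}, vol.~17, 2001.

\bibitem{AF} D.~Aldous and J.~A. Fill, \emph{Reversible Markov Chains and
Random Walks on Graphs}, unfinished monograph, 2002.

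\bibitem{Cha} S.~Chaiken, ``A combinatorial proof of the all minors matrix tree
theorem,'' \emph{SIAM J. Algebraic Discrete Methods}, vol.~3, 1982.

\end{thebibliography}
\end{document}
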